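# Self-Distillation Turns Typical Networks into Minimal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-distillation, a student with the same architecture and data as its teacher often generalizes better than the teacher. In linear and kernel models, the resulting regularization is a form of spectral shrinkage. We identify it for ReLU networks that learn their features. We study the procedure of Lee et al. (2023), where each student minimizes the task loss plus the squared distance to its teacher's representation, and we model every training run by its Gibbs equilibrium. For every architecture, the rounds converge and the student's gain is an instance of the friendship paradox. Our main result concerns encoders built from arbitrarily wide two-layer ReLU blocks with a bottleneck output, matched on Gaussian inputs. We prove that the limit minimizes the task loss plus a penalty on the *number of neurons*, and we compute the exact leading coefficient of this penalty. The result is non-asymptotic and holds for every dataset and loss. Consequently, self-distillation selects interpolating networks of minimum width, and its sample complexity is only logarithmic in the width being trained. It can need exponentially fewer samples than direct training with tuned temperature and weight penalty. Our guarantees are statistical: we do not bound the running time.

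## 1 Introduction

A pre-trained transformer is commonly adapted to a new domain by continuing its self-supervised training on target data. Lee et al. (2023) observed that this further pre-training can overfit, and they proposed a remedy. The further pre-trained encoder becomes a teacher. A student restarts from the pre-trained weights and optimizes the same task loss while matching the teacher's representation. The student receives no new information about the target. Nevertheless, it outperforms both its teacher and methods that penalize the distance to the pre-trained weights.

This raises the question of which regularizer self-distillation applies. Lee et al. analyze a linear model on fixed features, with an explicit ridge penalty and with no task loss in the student's objective. They show that upper bounds on the generalization gap and on the distance to initialization decrease in every round. However, the effect in that model comes from applying the ridge penalty repeatedly, and the students converge to zero. The analysis does not say what happens when features are learned and the task loss is kept. It also does not say whether self-distillation can achieve more than a well-tuned weight penalty.

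We answer these questions when training is modeled by its Gibbs distribution, the equilibrium of noisy gradient descent. The starting point is a symmetry in the design of Lee et al.: teacher and student share their starting point and their task loss, and the matching loss is symmetric. The rounds therefore form a reversible Markov chain. Its limit favors a function according to how easily *two* independently trained networks can agree on it.

For ReLU blocks, this probability can be computed. Every neuron used by one network must be reproduced by the other, so each neuron has a fixed price. Although the weights have a Gaussian prior and the matching loss is quadratic, the resulting regularizer counts neurons.

We make three contributions:

- For every architecture, we identify the limit of self-distillation and show that every student agrees more closely with an independent training run than the first teacher does (Theorem 1).
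- For ReLU blocks of any width, we prove a sharp oracle inequality in which the penalty is the number of neurons (Theorem 2). In particular, self-distillation selects minimum-width interpolants (Corollary 1).
- We derive a risk bound that is logarithmic in the trained width and in the size of the target's weights (Theorem 3), and an exponential separation from direct training (Theorem 4).

## 2 Related Work

**Self-Distillation.** Furlanello et al. (2018) found that distillation (Hinton et al., 2015) helps even between identical architectures. Mobahi et al. (2020) showed that repeating it in kernel regression suppresses directions with small eigenvalues. Later work quantifies the gain over ridge regression (Pareek et al., 2024; Dang et al., 2026) and establishes optimality among spectral shrinkage estimators (Lecoiu et al., 2026). The features are fixed in all of these analyses. Allen-Zhu and Li (2023) prove a gain with learned features, but for a particular multi-view data distribution. We characterize the regularizer of a feature-learning model for arbitrary data.

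**Coupled Replicas.** Chains of Gibbs measures, each tied to its predecessor, appear in the theory of glasses (Franz and Parisi, 2013). Baldassi et al. (2016) couple networks through their weights in order to favor flat regions, and Saglietti and Zdeborová (2022) analyze distillation of linear classifiers with replica methods. Coupling through outputs is used in mutual learning (Zhang et al., 2018). The inequality behind Theorem 1 is the friendship paradox (Feld, 1991; Kramer et al., 2016). The new phenomenon here is that coupling through outputs penalizes the number of neurons.

**Typical and Minimal Networks.** Buzaglo et al. (2024) show that a random interpolating network generalizes when the target is narrow. Their sample bounds for quantized networks grow at least linearly with the number of neurons being trained. Harel et al. (2024) study typical and minimum-size interpolants as two separate learning rules, and our result links the two. Nakhleh and Nowak (2025) obtain the sparsest ReLU interpolants from an explicit nonconvex penalty. In mean-field scalings, Liang et al. (2026) study the collapse of effective width, and Vaintrob and Hänni (2026) give width-robust learning guarantees.

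Our proof compares volumes near singular parameters, as in singular learning theory (Watanabe, 2009) and the analysis of overfitted mixtures (Rousseau and Mengersen, 2011). To make the comparison non-asymptotic, we use the idea of local nondeterminism (Berman, 1973).

## 3 Method

### 3.1 Preliminaries

**Problem Statement.** We are given a model with parameters $\theta$ and a task loss $L(\theta)\in[0,\infty)$, such as a masked auto-encoding loss on the target data. The representation $F(\theta)$ is the output of the encoder, viewed as a function of the distillation inputs. It is an element of an $L^2$ space.

**Training at Equilibrium.** Let $P$ be a prior on $\theta$ and let $\beta>0$ be an inverse temperature. We model further pre-training as a draw from

$$\pi(d\theta)\propto e^{-\beta L(\theta)}P(d\theta).\tag{1}$$

If $P$ is a Gaussian centered at the pre-trained weights, then $\pi$ is the stationary law of Langevin dynamics with a quadratic penalty toward those weights (see Raginsky et al., 2017).

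**ReLU Blocks.** A block of width $H$ is a map $\mathbb R^d\to\mathbb R^p$ of the form

$$x\mapsto Bx+\sum_{j=1}^H a_j\,|\langle w_j,x\rangle|,\qquad B\in\mathbb R^{p\times d},\ a_j\in\mathbb R^p,\ w_j\in\mathbb S^{d-1}.\tag{2}$$

Since $|z|=2\,\mathrm{ReLU}(z)-z$, these are exactly the two-layer ReLU networks with a linear skip connection. Under $P$, all parameters are independent, the entries of $B$ and $a_j$ are $\mathcal N(0,s^2)$, and each $w_j$ is uniform on the sphere.

We allow $M\ge1$ blocks $f=(f^1,\dots,f^M)$, and $L$ may be any nonnegative measurable function of $f$. The blocks may therefore be concatenated, composed into a deep network, or added as adapters to a frozen transformer. A trainable decoder $\phi$ is covered by integrating it out, that is, by setting $e^{-\beta L(f)}=\mathbb E_\phi e^{-\beta L(f,\phi)}$.

Each block is matched on Gaussian inputs, which are independent of the data. Thus $F(\theta)=f$ with the norm $\|\cdot\|_2$ below. We measure approximation in the norm $\|\cdot\|_\infty$:

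$$\|f\|_2^2=\sum_{l=1}^M\mathbb E_{x\sim\mathcal N(0,I_d)}|f^l(x)|^2,\qquad \|f\|_\infty=\max_l\max_{|x|\le1}|f^l(x)|.$$

### 3.2 Self-Distillation at Equilibrium

Fix a distillation weight $\gamma>0$. The procedure is as follows.

> **Algorithm 1 (Self-Distillation).** Draw the first teacher $\theta_0\sim\pi$. For $t=1,2,\dots$, freeze $\theta_{t-1}$ and draw the student $\theta_t$ from the law proportional to
> $$\exp\Big(-\beta L(\theta)-\tfrac\gamma2\|F(\theta)-F(\theta_{t-1})\|_2^2\Big)P(d\theta).$$

The exponent is the objective of Lee et al. (2023) with a free relative weight. Using the same $P$ in every round corresponds to their restart from the pre-trained model.

If the teacher is unfrozen and the two networks are trained jointly, the equilibrium is

$$\Pi(d\theta,d\theta')\propto\exp\Big(-\beta L(\theta)-\beta L(\theta')-\tfrac\gamma2\|F(\theta)-F(\theta')\|_2^2\Big)P(d\theta)P(d\theta').\tag{3}$$

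We write $\mu$ for either marginal of $\Pi$.

## 4 Theoretical Analysis

We first describe the rounds for an arbitrary model and then determine their limit for ReLU blocks. All proofs are in Appendix A.

Define the similarity of two networks, and the agreement of one network with an independent training run, by

$$S(\theta,\theta')=e^{-\gamma\|F(\theta)-F(\theta')\|_2^2/2},\qquad D(\theta)=\int S(\theta,\theta')\,\pi(d\theta').$$

The first theorem allows any architecture and any distillation inputs, including the training inputs.

**Theorem 1.** *For every $P$, $L$ and $F$, the following hold.*

1. *The law of $\theta_t$ converges to $\mu$ in total variation.*
2. *If $D$ is not $\pi$-almost surely constant, then $\mathbb E D(\theta_t)>\mathbb E D(\theta_0)$ for every $t\ge1$.*
3. *If in addition $\zeta(t)=\mathbb E[1/D(\theta_t)]$ is finite at $t=0$, then $\zeta$ is non-increasing and convex. Its first decrement is strictly larger than every later one.*

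If we regard $S$ as the edge weights of a graph, then $D$ is the degree and the student is a random neighbor of its teacher. Part 2 is the friendship paradox for this graph.

It has a direct statistical meaning when $\pi$ is the posterior of a well-specified Bayesian model with true parameter $\theta^*$. Given the data, $\theta^*$ is an independent draw from $\pi$, so $\mathbb E D(\theta_t)=\mathbb E S(\theta_t,\theta^*)$. Every student is then more similar in expectation to the true representation than the first teacher is. Part 3 gives the bound $\mathbb E D(\theta_t)\ge1/\zeta(t)$, and $\zeta$ falls most in the first round.

We now turn to the blocks (2). For the rest of the paper, assume $d\ge3p+2$ and set

$$\kappa=d-1-p,\qquad \lambda=\frac{\kappa\log\gamma}{4\beta}.$$

A *reference network* $g$ consists of $M$ blocks of the form (2), each with at most $H$ neurons. Let $k(g)$ be its total number of neurons, and let $|g|$ be the Euclidean norm of all its coefficients $B$ and $a_j$. Define

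$$W_\varepsilon(f)=\min\{k(g):\|f-g\|_\infty\le\varepsilon\},\qquad L_\varepsilon(g)=\sup\{L(f):\|f-g\|_\infty\le\varepsilon\}.$$

Thus $W_\varepsilon(f)$ is the number of neurons needed to represent $f$ to accuracy $\varepsilon$. Our main theorem shows that self-distillation charges $\lambda$ for each of them.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $\Lambda\ge\max\{2H,d,s,1/s,1/\varepsilon,\log\gamma\}$, assume $\gamma\ge\Lambda^{C_0}$, and put $\eta=C_0\log\Lambda/\log\gamma$. Then for every loss $L\ge0$ and every reference network $g$ with $|g|\le\Lambda$,*

$$\mathbb E_{f\sim\mu}\big[L(f)+(1-\eta)\lambda W_\varepsilon(f)\big]\le L_\varepsilon(g)+(1+\eta)\lambda k(g)+\eta\lambda Mp+\frac{|g|^2}{\beta s^2}.\tag{4}$$

The same coefficient $\lambda$ appears on both sides. Any fixed relative error $\eta$ is reached with a weight $\gamma$ that is polynomial in the width and the other parameters. In the limit, (4) identifies the regularizer exactly.

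**Corollary 1.** *Fix the architecture, $s$, $\varepsilon$, and a loss $L$ that is locally Lipschitz in $\|\cdot\|_\infty$.*

1. *If $\beta,\gamma\to\infty$ with $\lambda$ fixed, then*
$$\limsup\ \mathbb E_\mu[L(f)+\lambda W_\varepsilon(f)]\le\inf_g\{L(g)+\lambda k(g)\}.$$
2. *Suppose that some reference network has zero loss, and let $k^*$ be the fewest neurons of any such network. If $\beta\to\infty$ with $\log\beta=o(\log\gamma)$ and $\log\gamma=o(\beta)$, then*
$$\mathbb E_\mu L(f)\to0\qquad\text{and}\qquad\mu\big(W_\varepsilon(f)\le k^*\big)\to1.$$

The students therefore do not collapse to zero. They keep fitting the data, and they do so with no more neurons than the smallest interpolant has.

The next theorem bounds the test risk. Let $z_1,\dots,z_n$ be i.i.d., let $\ell(f,z)\in[0,1]$, and put $L(f)=\frac1n\sum_i\ell(f,z_i)$ and $R(f)=\mathbb E_z\ell(f,z)$. The loss $\ell$ may be supervised or self-supervised. Define $R_\varepsilon$ in the same way as $L_\varepsilon$.

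**Theorem 3.** *Under the assumptions of Theorem 2, with $\beta=n/2$,*

$$\mathbb E_{z_1,\dots,z_n}\mathbb E_{f\sim\mu}R(f)\le2R_\varepsilon(g)+\frac{2d\,(k(g)+Mp)\log\gamma+4|g|^2/s^2}{n}.$$

For $s\ge|g|$ and $\gamma=\Lambda^{C_0}$, the last term is of order $(\log\Lambda)/n$ times the number of parameters of $g$. The trained width $H$ and the norm $|g|$ enter only through the logarithm.

Finally, we show that tuning the temperature or the weight penalty does not reproduce this effect.

**Theorem 4.** *Let $d=5$, $p=M=1$ and $\ell(f,(x,y))=\min\{1,(f(x)-y)^2\}$. For every sufficiently large $m$, there is a distribution in which $y$ is computed from $x$ by one neuron, such that the following hold for $H=m^{20}$ and every $n\le m^{1/4}$.*

1. *With $\beta=n/2$ and with $s$ and $\gamma$ equal to fixed powers of $m$, we have $\mathbb E\,\mathbb E_\mu R(f)=O((\log m)/n)$.*
2. *With probability at least $1-m^{-1/2}$ over the sample, direct training satisfies $\pi(R<1/48)\le e^{-m/2}$ simultaneously for all $0<s,\beta\le e^{\sqrt m}$.*
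3. *On the same event, every minimizer of $L$ plus a positive multiple of the $\ell_1$ norm, or of the squared $\ell_2$ norm, of $(B,a)$ has $R\ge1/48$.*

Thus $O(\log m)$ samples suffice for self-distillation, while $m^{1/4}$ samples do not suffice for direct training. Part 2 includes the first teacher of the chain in part 1.

## 5 Further Analysis

**(a) Origin of the exponent.** The following informal count summarizes the proof. Put $\sigma=\gamma^{-1/2}$. An unused neuron must have an output weight of size $\sigma$ in each of the two networks, which has prior probability about $\sigma^{2p}$. A used neuron must be matched in $d-1$ direction coordinates and $p$ output coordinates, which has probability about $\sigma^{d-1+p}$. The ratio is $\sigma^\kappa$. The large cost $\sigma^{2pH}$ of silencing all neurons is common to every function and cancels. Most of the proof is needed to show that larger groups of nearly cancelling neurons are never cheaper than matched pairs.

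**(b) Role of the distillation inputs.** Suppose that both $L$ and $F$ depend only on the values of $f$ at the training inputs. Then every student has the same conditional law as the prior given those values, because its density with respect to $P$ is a function of them. This is why Theorem 2 matches the networks on other inputs. The procedure of Lee et al. also has this feature, since it reconstructs from masked inputs and matches on unmasked ones.

**(c) Limitations.** We analyze equilibria rather than finite runs of an optimizer. We bound neither the time to reach an equilibrium nor the number of rounds needed to approach $\mu$, although by (3) one joint equilibrium replaces all the rounds. Theorems 2–4 use Gaussian distillation inputs, blockwise matching, and the bottleneck condition $d\ge3p+2$. A deep encoder matched only at its last layer is covered by Theorem 1 alone. We do not claim that pruning explains the one-round gains measured by Lee et al.

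## 6 Conclusion

At equilibrium, self-distillation favors the functions on which two training runs can most easily agree. For ReLU blocks, we showed that this preference is a penalty of $(d-1-p)\log\gamma/(4\beta)$ per neuron, to leading order. It leads from a typical wide network to one of minimum width, and it can reduce sample complexity exponentially relative to weight penalties. Bounding the number of rounds and treating end-to-end matching of deep encoders remain open.

## Appendix

## A Proofs

We begin with three lemmas about a single block. The letter $C$ denotes universal constants that may change between occurrences and do not depend on $C_0$. We choose $C_0$ large in terms of them. Under the assumptions of Theorem 2, put

$$\sigma=\gamma^{-1/2}\le\Lambda^{-C_0/2},\qquad\tau=\sigma/s\le1,\qquad u=\sigma\Lambda^5,\qquad r=\Lambda^{-6}.$$

Note that $\Lambda\ge5$ and $\kappa\ge d/2$.

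Let $\varphi_w(x)=|\langle w,x\rangle|$ and $\delta(w,w')=\min\{|w-w'|,|w+w'|\}$. The function $\delta$ satisfies the triangle inequality. We have $\|\varphi_w\|_2=1$, and both $\|\varphi_w-\varphi_{w'}\|_2$ and $\|\varphi_w-\varphi_{w'}\|_\infty$ are at most $\delta(w,w')$.

Write $dw$ for the uniform probability measure on the sphere. A $\delta$-ball of radius $t$ has measure at most $(Ct)^{d-1}$, and at least $(t/C)^{d-1}$ if $t\le1$. Summing over dyadic shells gives, for $0\le\alpha\le d-3/2$ and $t>0$,

$$\int_{\delta(w,w')\le t}\delta(w,w')^{-\alpha}\,dw\le C^d\,t^{d-1-\alpha}.\tag{5}$$

For a set $J$ of at most $2H$ indices, let $\rho_J(w)=\min\{r/4,\min_{j\in J}\delta(w,w_j)\}$. For the same $\alpha$, (5) yields

$$\int\rho_J(w)^{-\alpha}\,dw\le(4/r)^\alpha+2HC^d\le\Lambda^{Cd}.\tag{6}$$

The first lemma limits how well other neurons can cancel a given one.

**Lemma 1.** *Let $0<\delta_1\le\delta_2\le1$. Let $w$ be a unit vector and let $w_1,w_2,\dots$ be at most $N$ unit vectors with $\delta(w,w_1)\ge\delta_1$ and $\delta(w,w_j)\ge\delta_2$ for $j\ge2$. Then, for all real $c_j$,*

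$$\Big\|\varphi_w-\sum_jc_j\varphi_{w_j}\Big\|_2^2\ge2^{-16}N^{-3}\delta_1^2\delta_2.$$

*Proof.* Write $x=tw+z$, where $t\sim\mathcal N(0,1)$ and $z$ is an independent standard Gaussian on $w^\perp$. Put $h_i=\delta_i/(4N)$ for $i=1,2$. The variable $\langle w_j,z\rangle$ is Gaussian with variance at least $\delta(w,w_j)^2/2$, so

$$\Pr(|\langle w_j,z\rangle|<h)\le2h/\delta(w,w_j).$$

Hence, with probability at least $1/2$, we have $|\langle w_1,z\rangle|\ge h_1$ and $|\langle w_j,z\rangle|\ge h_2$ for all $j\ge2$.

Fix such a $z$ and let $q(t)=|t|-\sum_jc_j\varphi_{w_j}(tw+z)$. On $[-h_2,h_2]$, this function is piecewise affine. Its slope jumps by $2$ at zero, and it has at most one other interior breakpoint $t_1$, with $|t_1|\ge h_1$. After a reflection we may assume $t_1>0$. We set $t_1=\infty$ if there is no such breakpoint. For $t_*=\min\{t_1,h_2/2\}\ge h_1/2$,

$$q(t_*)-2q(0)+q(-t_*)=2t_*.$$

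Each of these three points lies in a closed subinterval of $[-h_2,h_2]$ of length at least $h_2/2$ on which $q$ is affine. An affine function on an interval $I$ satisfies $\max_Iq^2\le4|I|^{-1}\int_Iq^2$. With $E=\int_{-h_2}^{h_2}q^2$, we obtain $2t_*\le4\sqrt{8E/h_2}$, and hence $E\ge h_1^2h_2/128$.

The density of $t$ exceeds $1/3$ on $[-h_2,h_2]$. The squared norm is therefore at least $h_1^2h_2/768\ge2^{-16}N^{-3}\delta_1^2\delta_2$. ∎

Define the data-independent *pair prior*

$$Q(d\theta,d\theta')\propto e^{-\|f-f'\|_2^2/(2\sigma^2)}P(d\theta)P(d\theta').$$

Odd and even functions are orthogonal. So for one block,

$$\|f-f'\|_2^2=\|B-B'\|_F^2+\Big\|\sum_{i=1}^{2H}b_i\varphi_{w_i}\Big\|_2^2,$$

where the $w_i$ list the directions of both networks and $b=(a,-a')$. Under $Q$, the pair $(B,B')$ is thus independent of the neurons.

For $0\le N\le2H$, let $Q_N$ be the prior on $N$ neurons reweighted by $\exp(-\|\sum_{i\le N}b_i\varphi_{w_i}\|_2^2/(2\sigma^2))$, and let $Z_N$ be its normalizing constant. Under $Q$, the neurons have law $Q_{2H}$.

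Let $G=\tau^2I+(\langle\varphi_{w_i},\varphi_{w_j}\rangle)_{i,j\le N}$. Gaussian integration gives

$$Z_N=\tau^{pN}\int(\det G)^{-p/2}\,dw_1\cdots dw_N.\tag{7}$$

Under $Q_N$, the directions have density proportional to $(\det G)^{-p/2}$. Given the directions, the $p$ coordinate vectors of $b$ are independent with law $\mathcal N(0,\sigma^2G^{-1})$.

For $i\notin J$, let $v(i\mid J)=\det G_{J\cup\{i\}}/\det G_J$, where $G_J$ is a principal submatrix. Since $G$ is the Gram matrix of the vectors $\varphi_{w_i}\oplus\tau e_i$,

$$v(i\mid J)=\tau^2+\min_c\Big\{\Big\|\varphi_{w_i}-\sum_{j\in J}c_j\varphi_{w_j}\Big\|_2^2+\tau^2|c|^2\Big\}.$$

So $v(i\mid J)$ lies in $[\tau^2,2]$, is non-increasing in $J$, and obeys the lower bound of Lemma 1. Let $v_i$ be its value when $J$ contains all other indices. Then, given the directions, $b_i\sim\mathcal N(0,\sigma^2v_i^{-1}I_p)$. We call the index $i$ *free* if $v_i\le u^2$.

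**Lemma 2.** *For $1\le N\le2H$, the following hold.*

*(a) $Z_N\le\Lambda^{Cd}\sigma^pZ_{N-1}$.*

*(b) Outside an event of $Q_N$-probability at most $\sigma^{\kappa H}$, we have $|b_i|\le\Lambda^4$ for all $i$, and $|b_i|\le\Lambda^{-2}$ for all $i$ that are not free.*

*(c) For $k\ge1$, the $Q_N$-probability that there are $k$ free indices whose directions are pairwise at distance at least $r$ is at most $(\Lambda^{Cd}\sigma^\kappa)^k$.*

*Proof.* Put $c_1=2^{-17}\Lambda^{-3}$.

(a) For $J=\{1,\dots,N-1\}$, Lemma 1 gives $v(N\mid J)\ge c_1\rho_J(w_N)^3$. Integrate over $w_N$ in (7), using (6) with $\alpha=3p/2$ and $\tau\le\Lambda\sigma$.

(b) There are $Np\le\Lambda^2$ standardized Gaussian coordinates. The probability that one of them exceeds $\Lambda^{5/2}$ in absolute value is at most

$$2\Lambda^2e^{-\Lambda^5/2}\le e^{-\Lambda^3}\le\sigma^{\kappa H},$$

where the last step uses $\log\gamma\le\Lambda$. Otherwise, $|b_i|\le\Lambda^3\sigma/\sqrt{v_i}$ for all $i$. The two claims follow from $v_i\ge\tau^2$ and $v_i>u^2$, respectively.

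(c) Let $i$ be free, and let $\delta$ be the distance from $w_i$ to its nearest neighbor. Lemma 1 gives $c_1\min\{\delta,1\}^3\le u^2$, so $\delta\le r/4$ when $C_0$ is large. The $k$ separated free indices and their nearest neighbors are therefore $2k$ distinct indices $i_1,j_1,\dots,i_k,j_k$.

There are at most $\Lambda^{2k}$ choices of these indices. Fix one, and let $\mathcal E$ be the event that:

- the indices $i_l$ are free and their directions are pairwise at distance at least $r$;
- each $j_l$ is a nearest neighbor of $i_l$, at distance $\delta_l\le r/4$.

Let $J$ consist of the other $N-2k$ indices, and condition on their directions. Write $\rho_l=\rho_J(w_{j_l})$.

On $\mathcal E$, directions from different pairs are at least $r/2$ apart. Hence every index other than $i_l$ and $j_l$ has its direction at distance at least $\rho_J(w_{i_l})$ from $w_{i_l}$. Since $j_l$ is a nearest neighbor, $\delta_l\le\rho_J(w_{i_l})$. The triangle inequality then gives $\rho_l\le2\rho_J(w_{i_l})$. By Lemma 1,

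$$u^2\ge v_{i_l}\ge c_1\delta_l^2\rho_l,\qquad v(j_l\mid J\cup\{j_1,\dots,j_{l-1}\})\ge c_1\rho_l^3.\tag{8}$$

The conditional density of the $2k$ directions is proportional to $(\det G/\det G_J)^{-p/2}$. Expand the ratio of determinants into $2k$ factors $v(\cdot\mid\cdot)$, adding first all the $j_l$ and then all the $i_l$. Every factor is at most $2$, so the normalizing constant of this density is at least $2^{-pk}$. The factor belonging to $i_l$ is at least $v_{i_l}$.

The bounds (8) separate over the $k$ pairs. Therefore $Q_N(\mathcal E\mid w_J)\le(2^pc_1^{-p}\mathcal I)^k$, where

$$\mathcal I=\iint\mathbf 1\{c_1\delta(w,w')^2\rho_J(w')\le u^2\}\ \delta(w,w')^{-p}\rho_J(w')^{-2p}\,dw\,dw'.$$

Integrating over $w$ by (5),

$$\mathcal I\le C^d\,(u/\sqrt{c_1})^{\kappa}\int\rho_J(w')^{-(3p+d-1)/2}\,dw'.$$

The assumption $d\ge3p+2$ gives $(3p+d-1)/2\le d-3/2$. So (6) applies and $\mathcal I\le\Lambda^{Cd}\sigma^\kappa$. A union bound over the indices completes the proof. ∎

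The next lemma gives upper and lower bounds on $Q$ with the same exponent $\kappa$.

**Lemma 3.** *For a single block, the following hold.*

*(a) For $1\le k\le H$, we have $Q(W_\varepsilon(f)\ge k)\le(\Lambda^{Cd}\sigma^\kappa)^k$.*

*(b) If $g$ has $k\le H$ neurons and $|g|\le\Lambda$, then*

$$Q\big(\|f-g\|_\infty\le\varepsilon,\ \|f'-g\|_\infty\le\varepsilon\big)\ge\Lambda^{-Cd(k+p)}\,\sigma^{\kappa k}\,e^{-2|g|^2/s^2}.$$

*Proof.* (a) Work outside the exceptional event of Lemma 2(b), and choose a maximal set of free indices whose directions are pairwise at distance at least $r$. Delete the neurons of $f$ that are not free. This changes $f$ by at most $H\Lambda^{-2}\le\varepsilon/2$ in $\|\cdot\|_\infty$. Move each free neuron of $f$ to a chosen direction within distance $r$. This changes $f$ by at most $H\Lambda^4r\le\varepsilon/2$.

After merging neurons with equal directions, we see that $W_\varepsilon(f)$ is at most the size of the chosen set. Lemma 2(c) and $\sigma^{\kappa H}\le\sigma^{\kappa k}$ give the claim.

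(b) Let $B^*,a_j^*,w_j^*$ be the parameters of $g$. Let $\mathcal M$ be the event that, for all $j\le k$,

$$|a_j-a_j^*|\le\Lambda^{-4},\quad\delta(w_j,w_j^*)\le\Lambda^{-4},\quad|a_j'-a_j|\le\sigma\Lambda^{-4},\quad\delta(w_j',w_j)\le\sigma\Lambda^{-4}.$$

A ball of radius $t$ in $\mathbb R^p$ has volume at least $(t/\Lambda)^p$. Within distance $2\Lambda^{-4}$ of $a_j^*$, the prior density is at least $\Lambda^{-Cp}e^{-|a_j^*|^2/s^2}$. Together with the lower bound on spherical balls, this gives

$$(P\otimes P)(\mathcal M)\ge\Lambda^{-Cdk}\,\sigma^{(d-1+p)k}\,e^{-2\sum_j|a_j^*|^2/s^2}.\tag{9}$$

On $\mathcal M$, the sum of the first $k$ neurons of either network is within $2k(1+\Lambda)\Lambda^{-4}\le\varepsilon/4$ of that of $g$ in $\|\cdot\|_\infty$. The difference $\Delta$ between the two networks' sums satisfies $\|\Delta\|_2\le k(\Lambda+2)\sigma\Lambda^{-4}\le\sigma$.

Let $h=\sum b_i\varphi_{w_i}$ be the sum over the remaining $N=2H-2k$ neurons. Let $\mathcal S$ be the event that all their coefficients have norm at most $\Lambda^{-2}$. On $\mathcal S$, they contribute at most $\varepsilon/2$ to either network. Lemma 2(b), together with Lemma 2(c) for one free index, gives $Q_N(\mathcal S)\ge1/2$. This is trivial if $N=0$.

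Both the prior and $\mathcal S$ are invariant under negating all these coefficients. On $\mathcal M$, the inequality $\cosh\ge1$ gives

$$\tfrac12\sum_\pm e^{-\|\Delta\pm h\|_2^2/(2\sigma^2)}\ge e^{-1/2}e^{-\|h\|_2^2/(2\sigma^2)}.$$

Using (9) and $2k$ applications of Lemma 2(a), we obtain

$$Q(\mathcal M\cap\mathcal S)\ge\frac{e^{-1/2}}2\,(P\otimes P)(\mathcal M)\,\frac{Z_{2H-2k}}{Z_{2H}}\ge\frac14\Lambda^{-Cdk}\sigma^{\kappa k}e^{-2\sum_j|a_j^*|^2/s^2}.$$

It remains to treat the linear parts. Under $Q$, the matrices $(B+B')/2$ and $B-B'$ are independent centered Gaussians. The first has independent entries of variance $s^2/2$. It therefore lies within Frobenius distance $\Lambda^{-3}$ of $B^*$ with probability at least $\Lambda^{-Cpd}e^{-2\|B^*\|_F^2/s^2}$. The entries of the second have variance at most $\sigma^2$, so its Frobenius norm is at most $\varepsilon/4$ with probability at least $1/2$.

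On these two events, both $B$ and $B'$ are within $\varepsilon/4$ of $B^*$. The three approximation errors sum to at most $\varepsilon$, and multiplying the probabilities proves (b). ∎

### A.1 Proof of Theorem 1

Let $Z=\int D\,d\pi$, so that $\mu=D\pi/Z$. The transition operator

$$(Th)(\theta)=D(\theta)^{-1}\int S(\theta,\theta')h(\theta')\,\pi(d\theta')$$

satisfies $\langle g,Th\rangle_\mu=\int g(\theta)h(\theta')\,d\Pi$. Hence the chain is reversible with respect to $\mu$, and $T$ is a contraction on $L^1(\mu)$ and $L^2(\mu)$. The Gaussian kernel $S$ is positive semidefinite, so the spectrum of $T$ on $L^2(\mu)$ lies in $[0,1]$. Moreover,

$$\langle h,(I-T)h\rangle_\mu=\tfrac12\int(h(\theta)-h(\theta'))^2\,d\Pi.$$

Since $S>0$, only constants are fixed by $T$.

By the spectral theorem, $T^th\to\int h\,d\mu$ in $L^2(\mu)$. By density, the same convergence holds in $L^1(\mu)$ for integrable $h$. The density of $\theta_t$ with respect to $\mu$ is $T^th_0$, where $h_0=Z/D$. This proves part 1.

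Let $(X_t)$ be the chain started from $\mu$. The pair $(X_0,X_t)$ is exchangeable, so

$$\mathbb ED(\theta_t)-\mathbb ED(\theta_0)=\mathbb E\big[h_0(X_0)(D(X_t)-D(X_0))\big]=\frac Z2\,\mathbb E\frac{(D(X_t)-D(X_0))^2}{D(X_0)D(X_t)}.$$

For $t\ge1$, the pair has a positive density with respect to $\pi\otimes\pi$. This proves part 2.

If $\zeta(0)<\infty$, then $h_0\in L^2(\mu)$, and

$$\zeta(t)=Z^{-1}\langle h_0,T^th_0\rangle_\mu=\int_{[0,1]}x^t\,\nu(dx)$$

for a finite positive measure $\nu$. Since $h_0$ is not constant, $\nu([0,1))>0$. The decrements $\int x^t(1-x)\,\nu(dx)$ are nonnegative and non-increasing in $t$, and the one at $t=0$ is strictly the largest. This proves part 3. ∎

### A.2 Proof of Theorem 2 and Corollary 1

We use the Donsker–Varadhan inequality

$$\mathbb E_\Pi h\le\mathrm{KL}(\Pi\|Q)+\log\mathbb E_Qe^h.\tag{10}$$

For $M$ blocks, $Q$ is the product of the single-block pair priors, and $W_\varepsilon$ is additive over blocks. Put

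$$\chi=\kappa\log(1/\sigma)-Cd\log\Lambda-\log2>0,$$

with the constant $C$ of Lemma 3(a). That lemma gives

$$\mathbb E_Qe^{\chi W_\varepsilon(f)}\le\Big(\sum_{k\ge0}2^{-k}\Big)^M=2^M.\tag{11}$$

Let $\mathcal G$ be the event that both networks are within $\varepsilon$ of $g$. Lemma 3(b) gives

$$-\log Q(\mathcal G)\le\Gamma:=\kappa k(g)\log(1/\sigma)+Cd\,(k(g)+Mp)\log\Lambda+2|g|^2/s^2.\tag{12}$$

By (3), $\Pi=e^{-\beta L(f)-\beta L(f')}Q/Z_\Pi$ for a constant $Z_\Pi$. Using symmetry for the equality and restricting to $\mathcal G$ for the inequality,

$$2\beta\,\mathbb E_\mu L+\mathrm{KL}(\Pi\|Q)=-\log Z_\Pi\le2\beta L_\varepsilon(g)+\Gamma.\tag{13}$$

Combining (10), (11) and (13),

$$2\beta\,\mathbb E_\mu L+\chi\,\mathbb E_\mu W_\varepsilon\le2\beta L_\varepsilon(g)+\Gamma+M\log2.$$

Now $\kappa\log(1/\sigma)=2\beta\lambda$. Since $\kappa\ge d/2$, we also have $2\beta\lambda\eta\ge(C_0/4)\,d\log\Lambda$. Dividing by $2\beta$ proves (4) when $C_0$ is large. ∎

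For part 1 of Corollary 1, fix $g$ and $\varepsilon'\le\varepsilon$. Apply (4) at accuracy $\varepsilon'$ with $\Lambda=\log\gamma$, so that $\eta\to0$. Since $W_\varepsilon\le W_{\varepsilon'}\le MH$, the limit superior is at most $L_{\varepsilon'}(g)+\lambda k(g)$. Let $\varepsilon'\to0$ and take the infimum over $g$.

For part 2, let $g$ have zero loss and $k^*$ neurons. Use $\Lambda=\beta$ and accuracy $1/\beta$. Then $\beta L_{1/\beta}(g)=O(1)$ and $\lambda\to0$, so (4) gives $\mathbb E_\mu L\to0$. By (11)–(13) and Markov's inequality,

$$\mu(W_{1/\beta}>k^*)\le\frac{Q(W_{1/\beta}\ge k^*+1)}{Z_\Pi}\le2^Me^{-\chi(k^*+1)+\Gamma+O(1)}\le\beta^{O(1)}\gamma^{-\kappa/2}\to0.$$

Finally, $W_\varepsilon\le W_{1/\beta}$ for large $\beta$. ∎

### A.3 Proof of Theorem 3

We apply the standard PAC-Bayes argument (Catoni, 2007) with the prior $Q$. Let $\bar\ell$, $\bar L$ and $\bar R$ denote averages over the two networks $f$ and $f'$, and put $c=1-e^{-1}$.

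Since $\bar\ell\in[0,1]$, convexity gives $\mathbb E_ze^{-\bar\ell}\le1-c\bar R\le e^{-c\bar R}$. The measure $Q$ does not depend on the sample, so $\mathbb E\,\mathbb E_Qe^{n(c\bar R-\bar L)}\le1$. By (10), Jensen's inequality and $\beta=n/2$,

$$nc\,\mathbb E\,\mathbb E_\Pi\bar R\le\mathbb E\big[n\,\mathbb E_\Pi\bar L+\mathrm{KL}(\Pi\|Q)\big]=\mathbb E[-\log Z_\Pi].$$

Restricting $Z_\Pi$ to $\mathcal G$ and applying Jensen's inequality again,

$$-\log Z_\Pi\le\Gamma+n\,\mathbb E_Q[\bar L\mid\mathcal G].$$

The right side has expectation at most $\Gamma+nR_\varepsilon(g)$. For large $C_0$, we have $\Gamma\le d(k(g)+Mp)\log\gamma+2|g|^2/s^2$. The theorem follows because $1/c\le2$. ∎

### A.4 Proof of Theorem 4

Put $\xi=m^{-23}$. Draw $i\in\{1,\dots,m\}$ and $q\in\{-1,0,1\}$ uniformly and independently, and set

$$x=x_{i,q}=(\cos(i/m),\ \sin(i/m),\ \xi q,\ 0,\ 0),\qquad y=|q|.$$

Then $y=g(x)$ for the one-neuron network $g=\xi^{-1}\varphi_{e_3}$. Part 1 follows from Theorem 3 with $s=\Lambda=1/\varepsilon=m^{23}$ and $\gamma=\Lambda^{C_0}$, since $R_\varepsilon(g)\le2\varepsilon^2$.

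**Random features interpolate.** Fix at most $m$ of these points with distinct indices $i$. After normalization, they are pairwise at distance at least $1/(2m)$. Let $\Phi$ be the matrix with entries $\varphi_{w_j}(x)$, with one row per point and one column per neuron.

By homogeneity, $5\,\mathbb E[\Phi\Phi^\top/H]$ is the Gram matrix of the functions $|x|\,\varphi_{x/|x|}$. Lemma 1, applied to the largest coefficient in a linear combination, shows that its least eigenvalue is at least $m^{-7}/C$. Hence $\mathbb E[\Phi\Phi^\top/H]\succeq2m^{-8}I$ for large $m$. By Hoeffding's inequality, all entries of $\Phi\Phi^\top/H$ are within $m^{-9}$ of their means, except with probability at most $2m^2e^{-m^2/2}$. Therefore

$$P(\Phi\Phi^\top\succeq I)\ge1-e^{-m}.\tag{14}$$

**The normalizing constant.** With probability at least $1-m^{-1/2}$, the $n$ samples have distinct indices $i$. Assume this from now on.

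If the directions satisfy $\Phi\Phi^\top\succeq I$ on the sample, then $a^\circ=\Phi^\top(\Phi\Phi^\top)^{-1}y$ interpolates it with $B=0$, and $|a^\circ|^2\le n$. Shift $a$ by $a^\circ$ and average over the sign change $(B,a)\mapsto(-B,-a)$. Given such directions, this yields

$$\mathbb E\,e^{-\beta L}\ge e^{-n/(2s^2)}\,\mathbb E\,e^{-\frac\beta n\sum_{l\le n}f(x_l)^2}\ge e^{-n/(2s^2)}\big(1+4\beta s^2(H+1)\big)^{-n/2}.$$

The last step holds because $(f(x_l))_l$ is a centered Gaussian whose covariance has norm at most $2ns^2(H+1)$. Hence, for all $s,\beta\le e^{\sqrt m}$,

$$Z_\pi:=\mathbb E_Pe^{-\beta L}\ge\tfrac12\exp\Big(-\frac n{2s^2}-2m^{3/4}\Big).\tag{15}$$

Let $\mathcal A=\{R<1/48\}$. We bound $\pi(\mathcal A)\le P(\mathcal A)/Z_\pi$ in two cases.

**The case $s\ge m$.** On $\mathcal A$, at least half of the points $x_{i,0}$ satisfy $|f(x_{i,0})|\le1$. Apply (14) to these $m$ points. When its event holds, the values $f(x_{i,0})$ are conditionally Gaussian with covariance at least $s^2I$. A union bound over subsets gives

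$$P(\mathcal A)\le e^{-m}+2^ms^{-m/2}\le2e^{-m}.$$

By (15), $\pi(\mathcal A)\le e^{-m/2}$ for large $m$.

**The case $s\le m$.** Suppose that $|f(x_{i,1})-f(x_{i,0})|\le1/2$ for every $i$. Then one of these two points has error at least $1/4$ for every $i$, so $R\ge1/48$. Consequently, $\mathcal A$ implies

$$|B_3|+\sum_j|a_j|>m^{23}/2.\tag{16}$$

One of these $H+1$ Gaussian coefficients must then exceed $m^2$ in absolute value. Thus $P(\mathcal A)\le2(H+1)e^{-m^4/(2s^2)}$. By (15),

$$\pi(\mathcal A)\le4(H+1)\exp\Big(-\frac{m^4-n}{2m^2}+2m^{3/4}\Big)\le e^{-m/2}.$$

This proves part 2.

**Penalized minimizers.** The interpolant $a^\circ$ has zero loss, so the penalty of any minimizer is at most that of $a^\circ$. For either penalty, the coefficients of the minimizer therefore have $\ell_1$ norm at most $\sqrt{n(H+5)}\le m^{11}$. Inequality (16) fails, and so $R\ge1/48$. This proves part 3. ∎
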